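# The effective sample size of a high-dimensional meta-analysis in the random covariance model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gene networks are often estimated from many small and heterogeneous studies, whereas most high-dimensional theory assumes one homogeneous Gaussian sample. We show that in the random covariance model of Bilgrau et al., with known homogeneity parameter $\nu>p+1$, each kind of data can be manufactured from the other. Let the studies have arbitrary sizes $n_i$, let $N\approx\sum_i n_i\nu/(n_i+\nu)$, and suppose that the dimension satisfies $p\le N^{1-\gamma}$ for some fixed $\gamma>0$. For every fixed $\eta\in(0,1)$, the studies can be simulated from $(1+\eta)N$ Gaussian observations with the common covariance matrix. Conversely, they can be turned into $(1-\eta)N$ such observations, up to one common scale factor. The total variation error is smaller than any power of $1/N$, uniformly over all covariance matrices. The constant $N$ is sharp, and the dimension condition cannot be relaxed to $p=O(N)$. Consequently, minimax risks for correlation networks under bounded loss are those of a Gaussian sample of size $(1\pm\eta)N$, up to a negligible error.

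## 1. Introduction

A correlation network on $p$ genes has about $p^2/2$ parameters, and a single expression study often has fewer than $p$ patients. Studies are therefore combined, although their covariance matrices differ. Bilgrau et al. (2018) proposed the random covariance model (RCM) for this purpose. Each study draws its own covariance matrix from an inverse Wishart distribution centred at a common matrix. They showed by simulation that the likelihood can improve on pooling. This raises the question of how much such a collection of studies is worth, and whether the theory of Gaussian networks applies to it.

For a scalar Gaussian effect with known variances the answer is classical: the studies are equivalent to one homogeneous study whose precision is the sum of the random effects weights (DerSimonian and Laird, 1986). The RCM is harder, since its likelihood is not that of an exponential family. Its Fisher information was studied by Besson, Bidon and Tourneret (2008) and Letac (2022). In fixed dimension, local asymptotic normality turns Fisher information into a comparison of experiments (Le Cam, 1986). That theory does not apply when the number of parameters far exceeds the number of observations.

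The closest high-dimensional result known to us is due to Brennan and Bresler (2020). They showed that suitably scaled Wishart and inverse Wishart matrices with $n$ degrees of freedom merge in Kullback–Leibler divergence exactly when $n\gg p^3$. In the RCM this corresponds to infinitely large studies. Bresler and Harbuzova (2025) go below $p^3$ with reductions designed for sparse spiked covariance matrices. Axelrod et al. (2022) compare Gaussian samples of different sizes.

We compare the RCM with a Gaussian sample when the effective sample size is only slightly larger than $p$ on the logarithmic scale. The covariance matrix is unrestricted, and so are the number of studies and their sizes. In particular, every study may be smaller than the dimension. The two experiments are not themselves claimed to be close. We use the slack of $\eta N$ observations to add noise whose non-Gaussian part cancels the difference between them to any prescribed order.

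Section 2 states the results and reduces them to a convolution equation on the positive definite matrices. Section 3 evaluates the effective sample size for the lymphoma studies of Bilgrau et al., and Section 4 discusses limitations. The proofs are in the appendices.

## 2. The random covariance model as a Gaussian sample

Let $p\ge2$, and let $\nu>p+1$ be a known real number. Independently for $i=1,\dots,k$, study $i$ consists of $n_i\ge1$ observations generated by
$$
\Sigma_i\sim\mathcal W_p^{-1}(\Psi,\nu),\qquad x_{i1},\dots,x_{in_i}\mid\Sigma_i\ \overset{\text{iid}}\sim\ \mathcal N_p(0,\Sigma_i).\tag{2.1}
$$
The common covariance matrix is $\Sigma=\mathbb E\Sigma_i=\Psi/(\nu-p-1)$. Put $n_\bullet=\sum_in_i$ and $c_i=n_i+\nu$. Let $X$ be the $n_\bullet\times p$ data matrix and $S_i$ the scatter matrix of study $i$.

### 2.1. The likelihood function

The density of $X$ is proportional to $|\Psi|^{-n_\bullet/2}\prod_i|I+\Psi^{-1}S_i|^{-c_i/2}$ (Bilgrau et al., 2018). Write $\Psi=e^{-x}$ with $x$ symmetric, and put $B_i=S_i(I+S_i)^{-1}$. The negative log-likelihood, normalized to vanish at $x=0$, is
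$$
\Lambda_X(x)=\frac12\sum_{i=1}^k\Big[c_i\log\big|I+B_i(e^x-I)\big|-n_i\operatorname{tr}x\Big].\tag{2.2}
$$
We write $\|x\|$ for the spectral norm and $\nabla$ for the gradient with respect to $\langle x,y\rangle=\frac12\operatorname{tr}(xy)$. Let $\Pi_0x=p^{-1}\operatorname{tr}(x)I$ and $\Pi_1x=x-\Pi_0x$. These are the *scale* and *shape* parts of $x$. Define
$$
N_i=\frac{n_i\nu\,c_i}{(c_i-1)(c_i+2)}\quad(1\le i\le k),\qquad N=\sum_{i=1}^kN_i,\qquad N_0=\sum_{i=1}^kN_i\Big(1-\frac p{c_i}\Big).\tag{2.3}
$$

**Proposition 1 (Fisher information).** *When $\Psi=I$, we have $\mathbb E\nabla^2\Lambda_X(0)=N\Pi_1+N_0\Pi_0$.*

This is essentially the calculation of Besson et al. (2008) and Letac (2022). Appendix A gives a derivation that includes $n_i<p$. For $m$ Gaussian observations the corresponding operator is $m$ times the identity.

### 2.2. The effective sample size

We consider three experiments, each indexed by all positive definite $\Sigma$.

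- In $\mathcal R$ one observes $X$ from (2.1).
- In $\mathcal G_m$ one observes an $m\times p$ matrix $Y$ with independent $\mathcal N_p(0,\Sigma)$ rows.
- In $\bar{\mathcal G}_m$ one observes $Y/\|Y\|_F$, that is, the same sample up to one common positive factor.

For $\mathcal E=(P_\Sigma)$ and $\mathcal F=(Q_\Sigma)$, Le Cam's deficiency is
$$
\delta(\mathcal E,\mathcal F)=\inf_{\mathsf K}\sup_\Sigma d_{\rm TV}(\mathsf KP_\Sigma,Q_\Sigma),
$$
where $\mathsf K$ ranges over Markov kernels not depending on $\Sigma$. It is the least error with which $\mathcal F$ can be simulated from $\mathcal E$.

**Theorem 1 (Effective sample size).** *Fix $\gamma,\eta\in(0,1)$ and $r>0$. There is a constant $C=C(\gamma,\eta,r)$ such that the following hold for every model (2.1) with $p\le N^{1-\gamma}$.*

1. *If $m\ge(1+\eta)N$, then $\delta(\mathcal G_m,\mathcal R)\le CN^{-r}$.*
2. *If $m\le(1-\eta)N$, then $\delta(\mathcal R,\bar{\mathcal G}_m)\le CN^{-r}$.*
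3. *If $m\le(1-\eta)N_0$ and also $p\le N_0^{1-\gamma}$, then $\delta(\mathcal R,\mathcal G_m)\le CN^{-r}$.*

Correlations, partial correlations, graphs and principal directions do not change when $\Sigma$ is multiplied by a scalar. For such targets the first two parts match.

**Corollary 1 (Transfer of risks).** *Suppose $p\le N^{1-\gamma}$. Consider a decision problem whose parameter set is a cone and whose loss takes values in $[0,1]$ and is unchanged by rescaling $\Sigma$. Its minimax risk $\mathfrak R$ satisfies*
$$
\mathfrak R(\mathcal G_{\lceil(1+\eta)N\rceil})-CN^{-r}\ \le\ \mathfrak R(\mathcal R)\ \le\ \mathfrak R(\mathcal G_{\lfloor(1-\eta)N\rfloor})+CN^{-r}.
$$

The three constants in Theorem 1 cannot be improved, and its dimension condition cannot be replaced by $p=O(N)$.

**Proposition 2 (Sharpness).**

(a) *Fix $\gamma,\eta\in(0,1)$, and let $N\to\infty$ with $p\le N^{1-\gamma}$. Then $\delta(\mathcal G_{\lfloor(1-\eta)N\rfloor},\mathcal R)$ and $\delta(\mathcal R,\bar{\mathcal G}_{\lceil(1+\eta)N\rceil})$ have positive lower limits. If $p\le N_0^{1-\gamma}$, so does $\delta(\mathcal R,\mathcal G_{\lceil(1+\eta)N_0\rceil})$.*

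(b) *Fix an integer $a\ge2$ and $0<\eta<1/(2a-1)$. Let $k=1$ and $n_1=\nu=ap$ with $p\to\infty$, so that $N\sim ap/2$. Then $\delta(\mathcal R,\bar{\mathcal G}_{\lfloor(1-\eta)N\rfloor})$ has a positive lower limit.*

### 2.3. Reduction to a convolution equation

Since $\nu$ is known, we may give the Gaussian samples covariance $\Psi$ in place of $\Sigma$. Following Fisher (1934), we condition on the configuration of the data. As $n_\bullet\ge N>p$, we can write
$$
X=\Omega g,\qquad g\in GL_p,
$$
where $\Omega$ is a measurably chosen basis depending only on the column space of $X$. Whenever the likelihood has a unique maximizer, we choose this basis so that $\Lambda_\Omega$ is minimized at $0$. The law of $\Omega$ does not depend on $\Psi$.

The measure $|\det g|^{-n_\bullet}dX$ is invariant under right multiplication. It is therefore the product of Haar measure in $g$ and a measure in $\Omega$. Given $\Omega$, the Haar density of $g$ is thus proportional to $e^{-\Lambda_\Omega(x)}$, where
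$$
e^x=g\Psi^{-1}g^\top
$$
is the *pivot*. Write $\mathsf P_\Lambda$ for the law of $x$ when $e^x$ has density proportional to $e^{-\Lambda(x)}$ with respect to the invariant measure $|P|^{-(p+1)/2}dP$. Then, given $\Omega$,
$$
g\Psi^{-1/2}=e^{x/2}O,\qquad x\sim\mathsf P_{\Lambda_\Omega},\tag{2.4}
$$
with $O$ an independent Haar orthogonal matrix. A Gaussian sample of size $m\ge p$ has the same description, with $\Lambda_\Omega$ replaced by
$$
\Lambda^{(m)}(x)=\tfrac m2\operatorname{tr}(e^x-x-I).
$$

Replacing $g$ by $e^{z/2}g$, with $z$ an independent symmetric matrix, changes the pivot to $e^{z/2}e^xe^{z/2}$. It also preserves the right orthogonal invariance in (2.4). So it suffices to find a law for $z$ that carries one pivot law approximately to the other. This is the convolution criterion of Boll (1955) and Torgersen (1972).

The scale may carry much less information than the shape, so we weight the two separately. Call $N'$ *admissible* if $N/(8p)\le N'\le2N$, and put
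$$
D=N\Pi_1+N'\Pi_0,\qquad(x,y)=\langle x,Dy\rangle,\qquad\operatorname{grad}=D^{-1}\nabla,\qquad\operatorname{Hess}=D^{-1}\nabla^2.
$$
For a linear map $T$ on symmetric matrices, let $\|T\|_\infty$ and $\|T\|_D$ be the operator norms induced by $\|\cdot\|$ and by $(\cdot,\cdot)$. A real function $\Lambda$ is *$K$-regular* if it extends holomorphically to the complex symmetric matrices with $\|x\|<1/K$ and satisfies $\|\operatorname{grad}\Lambda\|\le K$ there.

The next theorem is not specific to the RCM.

**Theorem 2 (Approximate deconvolution).** *Let $N$ be any number with $2\le p\le N^{1-\gamma}$, let $N'$ be admissible, and put $\rho=N^{-\gamma/5}$. Let $\Lambda_1,\Lambda_2$ be $K$-regular, with zero gradients at $0$ and Hessians $F=\operatorname{Hess}\Lambda_1(0)$ and $Q=\operatorname{Hess}\Lambda_2(0)$. Suppose that*

- *$F$ and $F-Q$ are positive definite, with $\|F^{-1}\|_\infty\le K$ and $\|(F-Q)^{-1}\|_\infty\le K$;*
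- *$\mathsf P_{\Lambda_1}$ and $\mathsf P_{\Lambda_2}$ both give mass at least $1-\beta$ to $\{\|x\|\le\rho\}$.*

*Then there is a random symmetric matrix $z$, independent of $x\sim\mathsf P_{\Lambda_1}$, such that the law of $\log(e^{z/2}e^xe^{z/2})$ is within $2\beta+C(K,\gamma,r)N^{-r}$ of $\mathsf P_{\Lambda_2}$ in total variation. Here $r>0$ is any prescribed number.*

It remains to show that the RCM likelihood has the required form. Put $\epsilon=\sqrt{(p+\log N)/N}$.

**Proposition 3 (Regularity of the likelihood).** *Suppose $p\le N^{1-\gamma}$, and fix $r>0$. With probability at least $1-CN^{-r}$, where $C=C(\gamma,r)$, the following hold.*

(a) *The likelihood has a unique maximizer $\hat\Psi$, and $\|\log(\Psi^{-1/2}\hat\Psi\Psi^{-1/2})\|\le C\epsilon$.*

(b) *There is an admissible $N'\le(1+N^{-\gamma/5})N$, with $pN'$ an integer, for which $\Lambda_\Omega$ is $C$-regular and*
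$$
\operatorname{Hess}\Lambda_\Omega(0)=\mathrm{id}+T,\qquad\|T\|_\infty\le C,\qquad\|T\|_D\le N^{-\gamma/5}.
$$
*If $p\le N_0^{1-\gamma}$, then also $|N'/N_0-1|\le N^{-\gamma/5}$.*

### 2.4. Interpretation

The contribution $N_i$ is close to $(1/n_i+1/\nu)^{-1}$. This is a random effects weight with between-study variance $1/\nu$. The intra-study correlation of Bilgrau et al. is instead $1/(\nu-p)$, which can be far larger.

The difference comes from analysing all genes jointly. The data on one pair of genes follow (2.1) in dimension two, with $\nu-p+2$ in place of $\nu$. Their Fisher information is therefore at most that of $k(\nu-p+2)$ Gaussian observations, however large the studies are. A pooled correlation coefficient uses only those data.

For example, take $n_i=p$, $\nu=p+10$ and $k\ge p^s$ for a fixed $s>0$. One pair of genes, taken alone, is worth at most $12k$ observations. By Theorem 1, as $p\to\infty$ the full data are worth $N\sim kp/2$ observations for every problem in Corollary 1.

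## 3. DLBCL meta-analysis

Bilgrau et al. analysed $p=300$ genes in 11 studies of diffuse large B-cell lymphoma (DLBCL), with 2,046 samples in total. Inserting their study sizes and fitted values of $\nu$ in (2.3) gives the following approximate figures.

| Genes | Fitted $\nu$ | $N$, all genes jointly | $N$, one pair alone |
|---|---|---|---|
| 300 most variable | 773.16 | 1,570 | 1,380 |
| 300 chosen at random (mean fit) | 388.87 | 1,290 | 630 |

Here $N/p$ is only about four or five and $\nu$ is estimated. The figures illustrate the formula and are not a finite-sample guarantee.

## 4. Discussion

When $p\le N^{1-\gamma}$ and $\nu$ is known, inverse Wishart heterogeneity changes a network problem only through its sample size. Upper and lower bounds for Gaussian graph recovery, testing and principal components carry over through Corollary 1, including sharp constants in the required sample size. Structure such as sparsity is preserved, because the kernels do not depend on $\Sigma$.

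Three limitations remain. First, the kernels use $\nu$, and we have not studied the effect of estimating it. Second, we do not know whether $N/p\to\infty$ suffices in Theorem 1, and we prove nothing for $p>N$. Third, the construction involves a polynomial whose degree grows as $\gamma\downarrow0$. It is a tool for comparing experiments and is not proposed as a replacement for the EM algorithm.

## Appendix A. Derivation of the Fisher information

**Proof of Proposition 1.** Expanding (2.2) gives
$$
\nabla\Lambda_X(0)=\sum_i(c_iB_i-n_iI),\qquad\nabla^2\Lambda_X(0)H=\sum_ic_i\big[\tfrac12(B_iH+HB_i)-B_iHB_i\big].\tag{A.1}
$$
Consider one study and drop the index. The score has mean zero, so $\mathbb EB=bI$ with $b=n/c$. By orthogonal invariance there are $v,v'$ with
$$
\operatorname{Cov}(B_{jl},B_{st})=v(\delta_{js}\delta_{lt}+\delta_{jt}\delta_{ls})+v'\delta_{jl}\delta_{st}.
$$
The variance of the score equals the expected Hessian. In direction $H$ this reads
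$$
\frac{c^2}4\big[2v\operatorname{tr}H^2+v'(\operatorname{tr}H)^2\big]=\frac c2\big[(b(1-b)-v-v')\operatorname{tr}H^2-v(\operatorname{tr}H)^2\big].
$$
Since $p\ge2$, we may compare coefficients. This gives $v'=-2v/c$ and $c^2v=N_i$. The information of the study is therefore $\frac12N_i[\operatorname{tr}H^2-(\operatorname{tr}H)^2/c]$, and summing proves the claim. ∎

Write $b_i=n_i/c_i$ and $\tilde B_i=B_i-b_iI$. The calculation above and (2.3) also give
$$
c_i\mathbb E\tilde B_i^2\preceq N_iI,\qquad\tfrac13\min(n_i,\nu)\le N_i\le\min(n_i,\nu),\qquad k\le3N,\qquad N/p\le N_0\le N.\tag{A.2}
$$
In particular, $p\le N_0^{1-\gamma}$ implies $N\le N_0^2$ and $p/N_0\le N^{-\gamma/2}$.

## Appendix B. Proofs

Constants depend only on $\gamma,\eta,r$ and, where present, $K$. By enlarging them we may assume that $N$ is large. "With high probability" means with probability $1-O(N^{-r})$, where $r$ may be fixed as large as needed.

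We use three elementary facts. For admissible $N'$,
$$
N\|x\|^2/32\le(x,x)\le Np\|x\|^2.\tag{B.1}
$$
A map that is self-adjoint for $(\cdot,\cdot)$ satisfies $\|T\|_D\le\|T\|_\infty$, because $\|T\|_D$ is its spectral radius. Finally, Cauchy's estimates along complex lines bound the derivatives of a bounded holomorphic map on a smaller ball, with constants free of the dimension.

### B.1. Comparison of the experiments

**Proof of Theorem 1.** Observations can be discarded, so we take the extreme permitted value of $m$ in each part.

Call $\Omega$ *good* if $\Lambda_\Omega$ is uniquely minimized at $0$, satisfies Proposition 3(b), and has $\mathsf P_{\Lambda_\Omega}(\|x\|>\rho)\le N^{-r}$. When $\hat\Psi$ exists uniquely it equals $g^\top g$, so the pivot has the eigenvalues of $\Psi^{-1}\hat\Psi$. Proposition 3 with exponent $2r$ and Markov's inequality therefore show that $\Omega$ is good with high probability.

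For good $\Omega$, take the least $N'$ allowed by Proposition 3(b). The constructions below are explicit and hence measurable in $\Omega$. For other $\Omega$ the output is arbitrary.

The standard bound for a Gaussian sample covariance matrix gives $\|x\|\le C\sqrt{(p+\log N)/m}$ with high probability under $\mathsf P_{\Lambda^{(m)}}$. In all three parts this is $o(\rho)$.

*Part 3.* Apply Theorem 2 with $\Lambda_1=\Lambda_\Omega$ and $\Lambda_2=\Lambda^{(m)}$. We have $\operatorname{grad}\Lambda_2=mD^{-1}(e^x-I)$, and both $m/N$ and $m/N'$ are at most $1-\eta/2$. Thus $\Lambda_2$ is $C$-regular, and
$$
F=\mathrm{id}+T,\qquad F-Q=(\mathrm{id}-mD^{-1})+T.
$$
Lemma 1 below gives the conditions on the Hessians. Draw $z$ from Theorem 2, and draw independently the configuration $\Omega'$ of a Gaussian sample. By Section 2.3, the output $\Omega'e^{z/2}g$ has the required law up to $O(N^{-r})$, for every $\Psi$.

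*Part 2.* The invariant measure is a product over $\Pi_1x$ and $\Pi_0x$. Integrating out the scale under $\mathsf P_{\Lambda^{(m)}}$ shows that the shape has density proportional to $(\operatorname{tr}e^{\Pi_1x})^{-mp/2}$. Take $\Lambda_1=\Lambda_\Omega$ and
$$
\Lambda_2(x)=\frac{mp}2\log\Big(\frac1p\operatorname{tr}e^{\Pi_1x}\Big)+\frac m{2N}(\Pi_0x,\Pi_0x).
$$
Under $\mathsf P_{\Lambda_2}$ the shape has the same law as under $\mathsf P_{\Lambda^{(m)}}$. The scale is $tI$, with $t$ a centred Gaussian variable of variance $O(1/N)$. So $\|x\|\le\rho$ with high probability. Moreover,
$$
\operatorname{grad}\Lambda_2(x)=\frac mN\Big(\frac{p\,e^{\Pi_1x}}{\operatorname{tr}e^{\Pi_1x}}-I+\Pi_0x\Big).
$$
Hence $\Lambda_2$ is $C$-regular and $F-Q=(1-m/N)\,\mathrm{id}+T$. Lemma 1 and Theorem 2 apply. The scale of the pivot affects $\Omega'e^{z/2}g$ only through a positive factor, which disappears on dividing by the Frobenius norm.

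*Part 1.* Write the Gaussian sample as $\Omega'g'$, and draw $\Omega$ from its known law. Apply Theorem 2 with $\Lambda_1=\Lambda^{(m)}$ and $\Lambda_2=\Lambda_\Omega$, now for the inner product $N\langle\cdot,\cdot\rangle$. Keep the notation $D$ and $T$ of Proposition 3. Since $\|D/N\|_\infty\le C$, the function $\Lambda_\Omega$ is $C$-regular for this inner product too. The Hessians satisfy
$$
F=\frac mN\,\mathrm{id},\qquad F-Q=\frac{m\,\mathrm{id}-D}N-\frac{DT}N.
$$
The first term of $F-Q$ is at least $(\eta/2)\,\mathrm{id}$. The second is bounded in $\|\cdot\|_\infty$ and is self-adjoint for $\langle\cdot,\cdot\rangle$, with eigenvalues at most $2N^{-\gamma/5}$ in modulus. Lemma 1 and Theorem 2 apply again, and we output $\Omega e^{z/2}g'$. ∎

**Lemma 1.** *Let $N'$ be admissible, and let $G=g_1\Pi_1+g_0\Pi_0$ with $g_0,g_1\ge\eta/2$. Let $T$ be self-adjoint for $(\cdot,\cdot)$, with $\|T\|_\infty\le C$ and $\|T\|_D\le2N^{-\gamma/5}$. For large $N$, the map $G+T$ is positive definite and $\|(G+T)^{-1}\|_\infty\le C'$.*

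**Proof.** Positivity is immediate. By (B.1),
$$
\|(G^{-1}T)^l\|_\infty\le\min\big\{(6C/\eta)^l,\ 6\sqrt N\,(4N^{-\gamma/5}/\eta)^l\big\}.
$$
In the Neumann series, use the first bound for $l\le5/\gamma$ and the second for larger $l$. ∎

**Proof of Corollary 1.** By Theorem 1, it suffices to show $\mathfrak R(\bar{\mathcal G}_m)\le\mathfrak R(\mathcal G_m)$. In $\bar{\mathcal G}_m$ we may assume $\operatorname{tr}\Sigma=1$, and then $\log\|Y\|_F$ is tight uniformly in $\Sigma$. Let $s$ be independent and uniform on $[-a,a]$. As $a\to\infty$, the laws of $e^sY/\|Y\|_F$ and $e^sY$ merge in total variation, uniformly in $\Sigma$. The second is a mixture of Gaussian samples whose covariances lie in the cone and have the same loss function. Applying a rule for $\mathcal G_m$ to the first proves the inequality. ∎

### B.2. Solution of the convolution equation

Put $y\ominus z=\log(e^{-z/2}e^ye^{-z/2})$. On pairs of matrices we use the norm $\max(\|y\|,\|z\|)$ and the sum of the two inner products. Theorem 2 follows from Lemmas 2 and 3 below.

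**Proof of Theorem 2.** Assume $\Lambda_1(0)=\Lambda_2(0)=0$ and $\beta<1/2$. Define
$$
\Gamma=F^{-1}(F-Q)F^{-1},\qquad A=\Gamma F,\qquad R=\Gamma^{-1}-F.
$$
Cauchy's estimates bound $\|F\|_\infty$ and $\|Q\|_\infty$. Hence $\Gamma$, $A$, $A^{-1}$ and their adjoints are bounded in $\|\cdot\|_\infty$. Since $F-F\Gamma F=Q$, completing the square gives
$$
(y-z,F(y-z))+(z,Rz)=(y,Qy)+(z-Ay,\Gamma^{-1}(z-Ay)).\tag{B.2}
$$
Let $\varphi_y$ be the Gaussian density with mean $Ay$ and covariance operator $\Gamma$, with respect to $(\cdot,\cdot)$. Put $L=\|A\|_\infty+1$ and
$$
U^*(y,z)=-\Lambda_1(y\ominus z)+\tfrac12(y-z,F(y-z))+\Lambda_2(y)-\tfrac12(y,Qy).
$$
By Lemma 2, $U^*$ is $C$-regular. Its Taylor series starts at degree three.

Fix $J=J(\gamma,r)$ with $N^2\rho^J\le N^{-r}$, and let $U$ be the Taylor polynomial of $U^*$ of degree $J+2$. By Cauchy's estimates and (B.1), on any ball of radius $O(\rho)$,
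$$
\|\operatorname{grad}U\|\le C\rho^2,\qquad|U^*-U|\le CNp\,\rho^{J+3}\le CN^{-r}.\tag{B.3}
$$
Let $h$ be the polynomial supplied by Lemma 3, and define the finite measure
$$
\kappa(dz)=a\exp\big\{-\tfrac12(z,Rz)+h(z)\big\}\,\mathbb 1\{\|z\|\le L\rho\}\,dz,\qquad a>0.
$$
Let $\mu$ be the image of $\mathsf P_{\Lambda_1}\otimes\kappa$ under $(x,z)\mapsto\log(e^{z/2}e^xe^{z/2})$.

Congruence by $e^{z/2}$ preserves the invariant measure. Thus $\mu$ has density proportional to $\int e^{-\Lambda_1(y\ominus z)}\kappa(dz)$ with respect to that measure. By (B.2), we can choose $a$ so that
$$
\frac{d\mu}{d\mathsf P_{\Lambda_2}}(y)=\int_{\|z\|\le L\rho}e^{U^*(y,z)+h(z)}\varphi_y(z)\,dz\qquad\text{for }\|y\|\le(L+1)\rho.
$$
By (B.3) and Lemma 3, this ratio is at most $1+CN^{-r}$ for $\|y\|\le(L+1)\rho$. It is at least $1-CN^{-r}$ for $\|y\|\le\rho$.

We have $\|\log(e^{z/2}e^xe^{z/2})\|\le\|x\|+\|z\|$. The total mass $|\kappa|$ therefore satisfies
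$$
(1-\beta)|\kappa|\le\mu\{\|y\|\le(L+1)\rho\}\le1+CN^{-r}.
$$
So the probability measure $\mu/|\kappa|$ dominates $(1-\beta-CN^{-r})\mathsf P_{\Lambda_2}$ on a set of $\mathsf P_{\Lambda_2}$-mass at least $1-\beta$. Taking $z\sim\kappa/|\kappa|$ proves the theorem. ∎

**Lemma 2.** *If $\Lambda$ is $K$-regular, then $(y,z)\mapsto\Lambda(y\ominus z)$ is $C(K)$-regular.*

**Proof.** The map $y\ominus z=y-z+\cdots$ is a noncommutative power series, majorized by $-\log(2-e^{\|y\|+\|z\|})$. For $\|y\|,\|z\|\le1/4$, each partial derivative is thus a sum of maps $H\mapsto a_jHb_j$ with $\sum_j\|a_j\|\|b_j\|\le C$. Its adjoint for the trace form is consequently bounded in $\|\cdot\|_\infty$.

Also $\operatorname{tr}(y\ominus z)=\operatorname{tr}(y-z)$ and $(y+sI)\ominus(z+tI)=y\ominus z+(s-t)I$. So the partial derivatives commute with $D$, and their adjoints for $(\cdot,\cdot)$ are the same as for the trace form. The chain rule finishes the proof. ∎

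The next lemma is the central step. It combines Moser's (1965) flow method, solved as a power series as in Lüscher (2010), with the removal of Gaussian noise by imaginary noise (Stefanski, 1989). Related uses of the spectral norm appear in the transport maps of Guionnet and Shlyakhtenko (2014) and the finite-order bias corrections of Koltchinskii (2021). The additional requirement here is that one function of $z$ must correct the integral for all $y$ at once.

**Lemma 3.** *In the setting of (B.2) and (B.3), there is a real polynomial $h$ such that*
$$
\int_{\|z\|\le L\rho}e^{U(y,z)+h(z)}\varphi_y(z)\,dz
$$
*is at most $1+CN^{-r}$ for $\|y\|\le(L+1)\rho$, and at least $1-CN^{-r}$ for $\|y\|\le\rho$.*

**Proof.** All polynomials below have degree at most some $d=d(J)$. For a real polynomial $u(y,z)$, define the seminorm
$$
[u]=\rho^{-1}\sup_{\|y\|,\|z\|\le\rho}\|\operatorname{grad}u(y,z)\|,
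$$
where the gradient is taken in both variables. Thus $[U]\le C\rho$. Lagrange interpolation along lines gives, for all pairs $w,w'$,
$$
\|\operatorname{grad}u(w)\|\le C[u]\,\rho\,(1+\|w\|/\rho)^d,\qquad\|\operatorname{Hess}u(w)\,w'\|\le C[u]\,\|w'\|\,(1+\|w\|/\rho)^d.\tag{B.4}
$$
We first show that three operations are bounded in this seminorm, with constants free of the dimension.

*Step 1: products of gradients.* Put $\{u,v\}=(\operatorname{grad}_zu,\Gamma\operatorname{grad}_zv)$. By symmetry of Hessians,
$$
\operatorname{grad}\{u,v\}=\operatorname{Hess}u\begin{pmatrix}0\\\Gamma\operatorname{grad}_zv\end{pmatrix}+\operatorname{Hess}v\begin{pmatrix}0\\\Gamma\operatorname{grad}_zu\end{pmatrix}.
$$
Hence (B.4) and (B.1) give
$$
[\{u,v\}]\le C[u][v],\qquad|\{u,v\}|\le CNp\,\rho^2[u][v],\tag{B.5}
$$
the second on any ball of radius $O(\rho)$.

*Step 2: the Poisson equation.* Let $\xi$ be centred Gaussian with covariance $\Gamma$. Since $\|\Gamma\|_D\le C$, (B.1) gives $\operatorname{Var}(e^\top\xi e)\le C/N$ for every unit vector $e$. A $1/4$-net of the sphere, of size at most $9^p$, yields
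$$
\mathbb P\big(\|\xi\|>C\sqrt{(p+t)/N}\big)\le2e^{-t}.\tag{B.6}
$$
In particular, every fixed moment of $\|\xi\|/\rho$ is bounded.

Consider the Ornstein–Uhlenbeck semigroup in $z$ and its generator,
$$
\mathcal O_su(y,z)=\mathbb E\,u\big(y,\ Ay+e^{-s}(z-Ay)+\sqrt{1-e^{-2s}}\,\xi\big),
$$
$$
\mathcal Lu=\operatorname{div}_z(\Gamma\operatorname{grad}_zu)-(z-Ay,\operatorname{grad}_zu).
$$
The chain rule, the bounds on $A$ and its adjoint, (B.4) and (B.6) give $[\mathcal O_su]\le C[u]$ for $0\le s\le\infty$.

On polynomials of degree at most $d$ with $\mathcal O_\infty u=0$, the Hermite expansion in $z-Ay$ diagonalizes $\mathcal L$, with eigenvalues in $\{-1,\dots,-d\}$. By interpolation, $\mathcal L^{-1}$ is there a linear combination of $\mathcal O_0,\dots,\mathcal O_{d-1}$ with coefficients depending only on $d$. Therefore
$$
[\mathcal L^{-1}u]\le C[u]\qquad\text{if }\mathcal O_\infty u=0.\tag{B.7}
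$$

*Step 3: matching a conditional mean by a function of $z$.* Given $u$, let $\bar u(y)=\mathcal O_\infty u$ and define
$$
\mathcal Hu(z)=\mathbb E\,\bar u\big(A^{-1}(z+\mathrm i\xi)\big).
$$
If $\xi'$ is an independent copy of $\xi$, the law of $\xi'+\mathrm i\xi$ is invariant under multiplication by complex numbers of modulus one. Every homogeneous polynomial of positive degree in it thus has mean zero. It follows that $\mathbb E\,\mathcal Hu(Ay+\xi')=\bar u(y)$.

The function $s\mapsto\mathbb E\,\bar u(A^{-1}(z+s\xi))$ is an even real polynomial of degree at most $d$. Its value at $s=\mathrm i$ is a fixed real linear combination of its values at $s=0,\dots,d$. Each of these is bounded as in Step 2, using the bounds on $A^{-1}$ and its adjoint. Thus $\mathcal Hu$ is real, and
$$
\mathcal O_\infty(u-\mathcal Hu)=0,\qquad[\mathcal Hu]\le C[u].\tag{B.8}
$$

*Step 4: the recursion.* For $j=1,\dots,J$, define successively
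$$
W_1=U,\qquad W_j=\sum_{l=1}^{j-1}\{V_l,\phi_{j-l}\}\quad(j\ge2),
$$
$$
h_j=-j^{-1}\mathcal HW_j,\qquad\phi_j=-\mathcal L^{-1}(W_j-\mathcal HW_j),
$$
with $V_1=U+h_1$ and $V_j=h_j$ for $j\ge2$. By (B.5), (B.7), (B.8) and induction, $[V_j]+[\phi_j]\le C\rho^j$.

Put $h=\sum_jh_j$, $V(t)=\sum_jt^jV_j$ and $\phi(t)=\sum_jt^{j-1}\phi_j$. Then $V(0)=0$ and $V(1)=U+h$. In the expression
$$
\mathcal E(t)=\partial_tV(t)+\mathcal L\phi(t)+\{V(t),\phi(t)\},
$$
the coefficient of $t^{j-1}$ for $j\le J$ is $jh_j+W_j+\mathcal L\phi_j=0$. Only the terms $\{V_l,\phi_j\}$ with $l+j>J$ remain. By (B.5), on any ball of radius $O(\rho)$ and for $0\le t\le1$,
$$
|\mathcal E(t)|\le CNp\,\rho^{J+3}\le CN^{-r}.
$$

*Step 5: change of variables.* Fix $\|y\|\le(L+1)\rho$ and consider the flow $\dot z_t=\Gamma\operatorname{grad}_z\phi(t)(y,z_t)$. Its speed in spectral norm is $O(\rho^2)$ on $\{\|z\|\le(L+1)\rho\}$. Running it backwards shows that its time-one map is a diffeomorphism from a set $Z_y$ onto $\{\|z\|\le L\rho\}$, moving points by $O(\rho^2)$. Liouville's formula gives
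$$
\frac d{dt}\log\Big[e^{V(t)(y,z_t)}\,\varphi_y(z_t)\,\det\frac{\partial z_t}{\partial z_0}\Big]=\mathcal E(t)(y,z_t).
$$
The integral in the lemma therefore equals $e^{O(N^{-r})}\int_{Z_y}\varphi_y$. This proves the upper bound.

If $\|y\|\le\rho$, then $\|Ay\|\le(L-1)\rho$, so $Z_y$ contains $\{\|z-Ay\|\le\rho/2\}$. The lower bound follows from (B.6). ∎

### B.3. Regularity of the likelihood and of its maximum

By equivariance we take $\Psi=I$. Put
$$
M=\nabla^2\Lambda_X(0)I=\sum_ic_iB_i(I-B_i),
$$
so that $\mathbb EM=N_0I$. The proof uses the probability bounds of Lemma 4 below. Controlling a scatter estimator through concentration of its Hessian follows Franks and Moitra (2020).

**Proof of Proposition 3.** Work on the event of Lemma 4 and set $N'=\lceil\operatorname{tr}M\rceil/p$. Parts (iii) and (iv) of that lemma, together with (A.2), give admissibility and the stated bounds on $N'$. Parts (i) and (iv) give
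$$
\|\operatorname{grad}\Lambda_X(0)\|\le C\epsilon.\tag{B.9}
$$

*Regularity at the true parameter.* Let $x$ be complex symmetric with $\|x\|\le1/3$. Then $v=e^x-I$ has norm below $1/2$. For $0\preceq B\preceq I$, the differential of $\log|I+Bv|$ is
$$
\operatorname{tr}\big[B^{1/2}(I+B^{1/2}vB^{1/2})^{-1}B^{1/2}\,dv\big].
$$
For studies with $n_i>\nu$, first use the identity
$$
\log|I+B(e^x-I)|=\operatorname{tr}x+\log|I+(I-B)(e^{-x}-I)|.
$$
Accordingly, let $E_i=B_i$ if $n_i\le\nu$ and $E_i=I-B_i$ otherwise. Cauchy–Schwarz gives $\|\sum_ic_iE_i^{1/2}Z_iE_i^{1/2}\|\le\max_i\|Z_i\|\,\|\sum_ic_iE_i\|$ for arbitrary matrices $Z_i$. Hence
$$
\|\nabla\Lambda_X(x)-\nabla\Lambda_X(0)\|\le C\Big\|\sum_ic_iE_i\Big\|\le CN.
$$
The last step uses $c_i\mathbb EE_i=\min(n_i,\nu)I$, (A.2) and Lemma 4(i).

In the scale direction, the derivative of $\log|I+B(e^{x+tI}-I)|$ at $t=0$ exceeds its value for $x=0$ by
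$$
\operatorname{tr}\big[(I+Bv)^{-1}B(I+v)\big]-\operatorname{tr}B=\operatorname{tr}\big[B(I-B)(I+vB)^{-1}v\big].
$$
Its modulus is at most $\operatorname{tr}B(I-B)$. Thus $|\operatorname{tr}(\nabla\Lambda_X(x)-\nabla\Lambda_X(0))|\le\operatorname{tr}M\le pN'$. Together with (B.9), these bounds show that $\Lambda_X$ is $C$-regular.

*The Hessian at the true parameter.* Put $T_X=\operatorname{Hess}\Lambda_X(0)-\mathrm{id}$. Regularity gives $\|T_X\|_\infty\le C$. For traceless $x$, Lemma 4(ii) and Proposition 1 give $|(x,T_Xx)|\le C\epsilon\sqrt{\log N}\,(x,x)$. The choice of $N'$ gives $|(I,T_XI)|\le(8/N)(I,I)$. Since $M\succeq0$, the mixed term satisfies
$$
(x,T_XI)^2=\langle x,\Pi_1M\rangle^2\le\langle x,x\rangle\,\tfrac12\operatorname{tr}(M\,\Pi_1M)\le\frac{\|\Pi_1M\|}N\,(x,x)(I,I).
$$
By Lemma 4(iii), we conclude that $\|T_X\|_D\le C(\epsilon\sqrt{\log N})^{1/2}=o(N^{-\gamma/5})$. Lemma 1 then gives $\|(\mathrm{id}+T_X)^{-1}\|_\infty\le C$.

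*The maximum.* The map $x\mapsto x-(\mathrm{id}+T_X)^{-1}\operatorname{grad}\Lambda_X(x)$ has value $O(\epsilon)$ at $0$ and derivative $O(\|x\|)$ in $\|\cdot\|_\infty$. It is a contraction of a real ball of radius $C\epsilon$. So $\Lambda_X$ has a stationary point $\hat x$ with $\|\hat x\|\le C\epsilon$.

For $X'=Xe^{\hat x/2}$, equation (2.2) gives
$$
\Lambda_{X'}(x)=\Lambda_X(x\ominus(-\hat x))-\Lambda_X(\hat x).
$$
By Lemma 2 and Cauchy's estimates, $\Lambda_{X'}$ is $C$-regular. Its Hessian at $0$ differs from that of $\Lambda_X$ by $O(\epsilon)$ in $\|\cdot\|_\infty$, and hence in $\|\cdot\|_D$.

By (A.1), the Hessian at $0$ is positive semidefinite for every data set, because $\operatorname{tr}(BH(I-B)H)\ge0$. Applying this to $X'e^{sH/2}$ shows that $s\mapsto\Lambda_{X'}(sH)$ is convex for each $H$. The origin is stationary with positive definite Hessian, so it is the unique minimizer.

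Therefore $\hat\Psi=e^{-\hat x}$, and $\Omega=X'O$ for some orthogonal $O$. Conjugation by $O$ preserves all the bounds above. ∎

**Lemma 4.** *Let $\Psi=I$ and $p\le N^{1-\gamma}$, and put $q=(p+\log N)\log N$. Each of the following holds with high probability.*

(i) *For any fixed numbers $|a_i|\le1$, we have $\|\sum_ia_ic_i\tilde B_i\|\le CN\epsilon$.*

(ii) *The eigenvalues of $\nabla^2\Lambda_X(0)-\mathbb E\nabla^2\Lambda_X(0)$ are at most $CN\epsilon\sqrt{\log N}$ in modulus.*

(iii) *$\|M-N_0I\|\le C(\sqrt{qN_0}+q)$.*

(iv) *$\operatorname{tr}M\ge N/8$ and $|\operatorname{tr}\nabla\Lambda_X(0)|\le C\epsilon\operatorname{tr}M$.*

**Proof.** *(i)* Let $W_1,W_2$ be independent standard Wishart matrices with $n_i$ and $\nu$ degrees of freedom, and put $W=W_1+W_2$. The matrices $B_i$ and $W^{-1/2}W_1W^{-1/2}$ are orthogonally invariant and have the same eigenvalue law, so they have the same law. The second is independent of $W$, also when $n_i<p$ (Uhlig, 1994).

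For a unit vector $e$, it follows that $e^\top B_ie$ has the law of $e^\top W_1e/e^\top We=\chi_1/(\chi_1+\chi_2)$. Here $\chi_1\sim\chi^2_{n_i}$ and $\chi_2\sim\chi^2_\nu$ are independent. Thus
$$
c_i\,e^\top\tilde B_ie\overset d=\frac{\nu(\chi_1-n_i)-n_i(\chi_2-\nu)}{\chi_1+\chi_2}.
$$
Chi-squared tail bounds show that its modulus exceeds $C(\sqrt{N_it}+t)$ with probability at most $Ce^{-t}$. For $t\ge c_i/C$ this is trivial, as the modulus is at most $c_i$. The variable is therefore sub-gamma with variance factor $CN_i$ and scale $C$. Bernstein's inequality and a $1/4$-net prove (i).

The same net, with $\|\tilde B_i\|\le1$ and $N_i\le c_i$, gives
$$
\mathbb P\big(c_i\|\tilde B_i\|^2>C(p+t)\big)\le Ce^{-t}.\tag{B.10}
$$

*(ii)* We use the matrix Bernstein inequality (Tropp, 2012). For independent centred self-adjoint $d\times d$ matrices $Y_i$ with $\|Y_i\|\le b$ and $\|\sum_i\mathbb EY_i^2\|\le v$, it gives $\|\sum_iY_i\|\le C(\sqrt{vt}+bt)$ with probability at least $1-2de^{-t}$. We apply it with $t=C\log N$.

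Terms quadratic in $\tilde B_i$ are first set to zero where $c_i\|\tilde B_i\|^2>C(p+\log N)$. By (B.10) and $k\le3N$, this changes nothing with high probability and shifts the total mean by $O(1)$.

By (A.1),
$$
\nabla^2\Lambda_X(0)H=\sum_ic_i\big[b_i(1-b_i)H+(\tfrac12-b_i)(\tilde B_iH+H\tilde B_i)-\tilde B_iH\tilde B_i\big].
$$
The first term is deterministic, and the second is covered by (i). The truncated maps $Y_iH=c_i\tilde B_iH\tilde B_i$ have norm at most $C(p+\log N)$. By (A.2) they satisfy
$$
\mathbb E\langle Y_iH,Y_iH\rangle\le C(p+\log N)\operatorname{tr}(c_i\mathbb E\tilde B_i^2\,H^2)\le C(p+\log N)N_i\langle H,H\rangle.
$$
Matrix Bernstein proves (ii).

*(iii)* Put $N_{0i}=N_i(1-p/c_i)$. If $c_i<2p$, the summand $c_iB_i(I-B_i)$ is positive semidefinite, has norm at most $p/2$, and has mean $N_{0i}I$.

If $c_i\ge2p$, then $N_i\le2N_{0i}$, and we write the summand as
$$
c_ib_i(1-b_i)I+(1-2b_i)c_i\tilde B_i-c_i\tilde B_i^2.
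$$
The linear terms are bounded as in (i), with total variance factor $CN_0$. The truncated matrices $c_i\tilde B_i^2$ are positive semidefinite, with norm at most $C(p+\log N)$ and mean at most $2N_{0i}I$. Matrix Bernstein, applied to the two sums of positive semidefinite terms, proves (iii).

*(iv)* If the studies with $c_i\ge2p$ contribute at least half of $N$, then $N_0\ge N/4$, and the first claim follows from (iii).

Otherwise consider $\zeta_i=c_i\operatorname{tr}[B_i(I-B_i)]/n_i$ for the studies with $c_i<2p$. As $B_i$ has rank at most $n_i$, we have $0\le\zeta_i\le p/2$. Also $\mathbb E\zeta_i=pN_{0i}/n_i\ge N_i/2$, so the means sum to at least $N/4$. Chernoff's bound gives $\operatorname{tr}M\ge\sum_i\zeta_i\ge N/8$, except with probability $e^{-N/(16p)}$.

For the second claim put $\lambda(s)=\Lambda_X(sI)$, so that $2\lambda'(0)=\operatorname{tr}\nabla\Lambda_X(0)$ and $2\lambda''(0)=\operatorname{tr}M$. Up to an affine term, $\lambda$ is a positive combination of functions $\log(1+ae^s)$ with $a\ge0$. Hence $|\lambda'''|\le\lambda''$, and $\lambda(s)\le s\lambda'(0)+s^2\lambda''(0)$ for $|s|\le1$.

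Since $e^{-\lambda(s)}$ is a likelihood ratio, Markov's inequality gives $\lambda(\pm\epsilon)\ge-r\log N$ with high probability. Therefore
$$
\epsilon|\lambda'(0)|\le\epsilon^2\lambda''(0)+r\log N\le C\epsilon^2\lambda''(0),
$$
where we used $\log N\le N\epsilon^2$ and $\lambda''(0)\ge N/16$. ∎

## Appendix C. Sharpness

**Proof of Proposition 2.** *(a)* Take $H=N^{-1/2}\operatorname{diag}(1,-1,0,\dots,0)$ for the first two claims and $H=\sqrt{2/(pN_0)}\,I$ for the third. Under $\Psi=I$, the variable $\zeta=\langle\nabla\Lambda_X(0),H\rangle$ has mean zero and variance one by Proposition 1. The bounds of Appendix B.3 give, for each fixed $s$,
$$
\Lambda_X(sH)=s\zeta+s^2/2+o_P(1).
$$
By equivariance, the log-likelihood ratio is also tight under $\Psi=e^{-sH}$, so the two sequences of laws are contiguous. Every weak limit of $\zeta$ therefore satisfies $\mathbb Ee^{-s\zeta}=e^{s^2/2}$ for all $s$, and is standard normal. Thus the total variation distance between $\Psi=I$ and $\Psi=e^{-H}$ in $\mathcal R$ tends to $2\Phi(1/2)-1$.

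In $\mathcal G_m$ the corresponding limit is $2\Phi(\sqrt\theta/2)-1$, where $\theta$ is the limit of $m/N$ for the first choice of $H$ and of $m/N_0$ for the second. For the first choice, the ratio of the lengths of the first two columns attains this limit, so it is also the limit in $\bar{\mathcal G}_m$.

Markov kernels do not increase total variation distance. Each deficiency in (a) therefore has lower limit at least $|\Phi(\sqrt\theta/2)-\Phi(1/2)|$, with $\theta=1\pm\eta$.

*(b)* Consider estimating the scale-invariant quantity
$$
\tau(\Psi)=\log\frac{\Psi_{11}}{\Psi_{22}-\Psi_{12}^2/\Psi_{11}}
$$
under the loss $\min\{1,N(\hat\tau-\tau)^2\}$. The problem is invariant under the lower triangular matrices with positive diagonal. This group is solvable, so by the Hunt–Stein theorem (Kiefer, 1957) the minimax risk equals the infimum over equivariant rules. The group acts transitively on the sufficient statistic $S_1$. Hence those rules are $\tau(S_1)$ plus a constant, or mixtures of such rules.

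By Bartlett's decomposition,
$$
\tau(S_1)-\tau(\Psi)\overset d=\log\frac{\chi^2_{n_1}\,\chi^2_{\nu-p+2}}{\chi^2_{n_1-1}\,\chi^2_{\nu-p+1}},
$$
with independent factors. After multiplication by $\sqrt N$, this converges to a centred normal law with variance $4(2a-1)/(2a-2)$. Adding a constant does not reduce the limiting risk.

In $\bar{\mathcal G}_m$ with $m=\lfloor(1-\eta)N\rfloor$, the estimator $\tau(Y^\top Y)$ is available. Its error law is free of $\Psi$, and the corresponding limiting variance is $4/(1-\eta)$. This is strictly smaller when $\eta<1/(2a-1)$. The minimax risk in $\mathcal R$ thus exceeds that in $\bar{\mathcal G}_m$ by an amount with positive lower limit, and this difference is a lower bound for $\delta(\mathcal R,\bar{\mathcal G}_m)$. ∎
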